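# An Elementary Proof of the Relative Efficiency of ICA and Orthogonal Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) and higher-order Orthogonal Machine Learning (OML) both estimate treatment effects from non-Gaussian treatment noise. Reizinger et al. (2025) obtain their asymptotic variances from a high-dimensional central limit theorem for ICA and the general theory of orthogonal moments. We prove both formulas directly. One inequality shows that a whole FastICA run is equivalent to a single step from the true direction, and that step is a ratio of two sample moments. The proof needs eight moments instead of twelve and allows Gaussian covariates. As in the original proof, the ICA formula concerns whitening by the population covariance. We show that it fails under sample whitening and give the variance that replaces it.

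## 1 Introduction

This note gives a self-contained proof of the main theorem of Reizinger et al. (2025, §3.2), which compares two estimators of a treatment effect $\theta$. Let $\eta$ be the treatment noise, $\kappa$ its excess kurtosis, and $b+a\theta$ the total effect of the covariates on the outcome. The theorem says that higher-order OML and FastICA are asymptotically normal with variances

$$
V_{\rm OML}=\frac{\operatorname{Var}(\eta^3)-6\kappa-9}{\kappa^2},
\qquad
V_{\rm ICA}=\frac{(1+|b+a\theta|^2)\operatorname{Var}(\eta^3)}{\kappa^2}.
\tag{1}
$$

The original proof substitutes the model into limit theorems of Mackey et al. (2018) and Auddy and Yuan (2023, Thm. 4.5), which do all of the probabilistic work. Neither is needed. The OML estimating equation is linear in $\theta$ and can be solved. The FastICA update is a cubic polynomial, and its population version has no term linear in the error, so the iteration forgets where it started.

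The **contributions** are these:

- We prove (1), including convergence of the FastICA iterates (Thm. 3.1). The tools are the inequalities of Hölder and Markov and the scalar central limit theorem. We use no $Z$-estimation theory, spectral norm bound, covering argument or exponential inequality.
- The argument works under weaker moment, kurtosis and dimension conditions (Tab. 1).
- We make precise which ICA estimator satisfies (1). The original proof whitens with the population covariance, whereas the printed algorithm uses the sample covariance. For the latter, (1) is false (Props. 3.3 and 3.4).

## 2 Background

**Notation.** We write $P_n$ for the average over $n$ i.i.d. observations, $\bar V=V-P_nV$ for a centered variable, and $|\cdot|$ for the Euclidean norm. Asymptotic variance means the variance of the limit law, which is the quantity the original proof computes.

**Treatment effect estimation.** In the Partially Linear Regression (PLR) model of Robinson (1988), OML fits nuisance functions on part of the sample and solves a moment equation on the rest. The moment used here is due to Mackey et al. (2018, Thm. 9). We handle it by conditioning on the training folds, as in Chernozhukov et al. (2018).

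**Independent Component Analysis.** Hyvärinen and Oja (1997) introduced kurtosis-based FastICA and showed that its population version cubes the source coordinates. Its variances in fixed dimension are known through estimating equations (Ollila, 2010; Nordhausen et al., 2011; Miettinen et al., 2015). The closest statement is that of Wei (2015, Thm. 1), which contains the factor $\operatorname{Var}(\eta^3)/\kappa^2$ for the preprocessing used below. Its proof, by $M$-estimation, is omitted there.

Several ideas below have earlier sources. Studying one iteration from the true solution goes back, as we recall it, to the local analysis of Tichavský et al. (2006). Shen et al. (2008) remove sign flips by working with directions. Perturbed power iterations are standard in tensor decomposition (Anandkumar et al., 2014). Auddy and Yuan (2023) stress that a direction can be estimated more accurately than the whole cumulant tensor. What we add is a short argument in which one coefficient count gives both convergence and the limit law.

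### 2.1 Role of whitening and extraction order

The variance of FastICA depends on how it is run. Reizinger et al. (2025, Appx. C.3) whiten with the population covariance and read $\theta$ from the estimated mixing matrix. We do the same. They leave the extraction order implicit. We take the treatment noise to be extracted first, or equivalently without deflation, because (1) can fail for other orders (Remark A.1).

| | Moments | Nonzero excess kurtosis | Dimension $d$ | Limit theorems used |
|---|---|---|---|---|
| Reizinger et al. | 12 | every source | $n\ge Cd^3\log^2d$ | Auddy–Yuan; Mackey et al. |
| Thm. 3.1 | 8 | $\eta$ only | $d^3/n\to0$ | Lyapunov |

**Table 1: Conditions and tools in the two proofs of (1).**

## 3 Relative Efficiency from One FastICA Step

**Proof summary.** There are two steps.

1. We write each estimation error, to first order, as $\kappa^{-1}P_n[V\varphi(\eta)]$ with $V$ independent of $\eta$.
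2. We apply the central limit theorem. The variance factorizes by independence.

### 3.1 Linear PLR and the two estimators

**Definition 3.1 (Linear PLR).** The sources $S=(\xi,\eta,\varepsilon)\in\mathbb R^d$, with $\xi\in\mathbb R^{d-2}$, have independent coordinates of mean zero and variance one. We observe $Z=(X,T,Y)=BS$, where

$$
X=\xi,\qquad T=a^\top X+\eta,\qquad Y=b^\top X+\theta T+\varepsilon .
$$

Put $\kappa_j=\mathbb ES_j^4-3$, $\kappa=\mathbb E\eta^4-3$, $\mu_3=\mathbb E\eta^3$ and $\psi=\eta^3-\mu_3-3\eta$. With $\rho=(b+a\theta,0,1)$ we have

$$
Y=\theta\eta+R,\qquad R=\rho^\top S,\qquad c:=\operatorname{Var}(R)=|\rho|^2=1+|b+a\theta|^2,
$$

and $R$ is independent of $\eta$. Let $e$ be the coordinate vector of $\eta$, and decompose vectors as $w=w_\eta e+w_\perp$.

**Assumption 3.1 (Sources).** For a constant $M\ge2$, we have $\mathbb ES_j^8\le M$ for all $j$ and $|\kappa|\ge1/M$. The effect $\theta$ is fixed. The rest of the model may depend on $n$, provided $d^3/n\to0$.

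In particular $|\kappa_j|\le M$. A fixed model needs only finite eighth moments and $\kappa\ne0$.

**Definition 3.2 (Higher-order OML).** Split the sample into a fixed number of folds. For each fold, use the other folds to fit functions $\hat q,\hat g,\hat\mu_2,\hat\mu_3$ of $X$. They estimate $q=\mathbb E[Y\mid X]$, $g=\mathbb E[T\mid X]$, $1$ and $\mu_3$. Set

$$
\hat\psi=(T-\hat g)^3-\hat\mu_3-3(T-\hat g)\hat\mu_2,
\qquad
\hat\theta_{\rm OML}=\frac{P_n[(Y-\hat q)\hat\psi]}{P_n[(T-\hat g)\hat\psi]}.
$$

Denote the errors by $\delta_q=q-\hat q$, $\delta_g=g-\hat g$, $\delta_2=\hat\mu_2-1$ and $\delta_3=\hat\mu_3-\mu_3$. Put

$$
\delta=\delta_q-\theta\delta_g,\qquad \gamma=\delta_g^3-3\delta_g\delta_2-\delta_3 .
$$

**Assumption 3.2 (First stage).** In each fold, with expectations conditional on the training data, the four errors have $L^8$ norm $o_P(1)$, and $\mathbb E[\delta\gamma]=o_P(n^{-1/2})$.

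This is implied by the first-stage conditions of Mackey et al. (Appx. A.1.1).

**Definition 3.3 (FastICA).** Let $\Sigma=\operatorname{Cov}(Z)$ and $\tilde Z=\Sigma^{-1/2}\bar Z$. For the contrast $U(x)=x^4-3$, FastICA repeats

$$
v\leftarrow P_n[\tilde Z(v^\top\tilde Z)^3]-3P_n[(v^\top\tilde Z)^2]\,v,
\qquad v\leftarrow v/|v|.
$$

Run it for at least $\log_2n$ steps and call the output $\hat v$. Then $\hat\theta_{\rm ICA}$ is the $Y$ entry of the estimated mixing column $\Sigma^{1/2}\hat v$.

The matrix $A=\Sigma^{-1/2}B$ is orthogonal. In the source coordinates $w=A^\top v$, the update before normalization is therefore

$$
G(w)=P_n[\bar S(w^\top\bar S)^3]-3P_n[(w^\top\bar S)^2]\,w .
$$

The estimated column is $B\hat w$. As usual, its sign is aligned so that $\hat w_\eta\ge0$.

**Assumption 3.3 (The run targets $\eta$).** The start $w_0$ satisfies one of the following.

- **(i) Random start.** The model and the law of $w_0$ do not depend on $n$. The start is independent of the data and lies in the cone where $|\kappa|w_\eta^2>|\kappa_j|w_j^2$ for every other source $j$.
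- **(ii) Warm start.** With probability tending to one, $w_0\propto e+h_0$ with $h_0\perp e$ and $|h_0|\le r:=1/(2Md^{1/4})$. The start may depend on the data.

Condition (i) just says that $\eta$ is extracted first. If every $\kappa_j\ne0$, the cones of the $d$ sources partition the sphere up to a null set, and the proof shows that a run finds the source whose cone contains its start. One can restart until this source is $\eta$, whose column is the only one in $B$ with zero $X$ block and nonzero $T$ entry. Condition (ii) covers growing $d$, where Auddy and Yuan also use a designed initialization. Least squares supplies such a start (Appx. A.1.1).

### 3.2 Asymptotic relative efficiency

**Theorem 3.1 (Asymptotic relative efficiency).** *Under Assumptions 3.1–3.3,*

$$
\hat\theta_{\rm OML}-\theta=\kappa^{-1}P_n[\varepsilon\psi]+o_P(n^{-1/2}),
\tag{2}
$$

$$
\hat\theta_{\rm ICA}-\theta=\kappa^{-1}P_n[R(\eta^3-\mu_3)]+o_P(\sqrt{c/n}).
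\tag{3}
$$

*Consequently, with the variances (1), both $\sqrt{n/V_{\rm OML}}\,(\hat\theta_{\rm OML}-\theta)$ and $\sqrt{n/V_{\rm ICA}}\,(\hat\theta_{\rm ICA}-\theta)$ converge in law to $\mathcal N(0,1)$.*

The proof is in Appx. A.1. To describe its main step, note that $G$ is homogeneous, so lengths and signs play no role. If we represent a direction as $e+h$ with $h\perp e$, one FastICA step is

$$
\Phi(h)=\frac{G(e+h)_\perp}{G(e+h)_\eta}.
$$

A step from the true direction is explicit:

$$
h^*=\Phi(0)=\frac{P_n[\bar S_\perp\bar\eta^3]}{\hat\kappa},
\qquad \hat\kappa=P_n[\bar\eta^4-3\bar\eta^2].
$$

**Lemma 3.2 (One step suffices).** *Under Assumptions 3.1 and 3.3, $\hat\kappa=\kappa+o_P(1)$ and $|h^*|=O_P(\sqrt{d/n})$. Moreover, the output of FastICA is $\hat w\propto e+\hat h$ with $|\hat h-h^*|=o_P(n^{-1/2})$.*

The lemma is proved in Appx. A.2.

### 3.3 Whitening with the sample covariance

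Algorithm 1 of Reizinger et al. whitens with the sample covariance $\hat\Sigma$. The next two results, which are not used for Thm. 3.1, show that this changes the answer. The first applies to every extraction order and every way of reading off $\theta$.

**Proposition 3.3 (Population whitening is needed).** *Let $d=3$ and $a=b=0$. Let $\xi$ and $\eta$ be Rademacher, and let $\varepsilon$ be logistic with variance one. No estimator computed from the sample alone, randomized or not, satisfies $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,V_{\rm ICA})$ for every $\theta$.*

This model meets all the original moment and kurtosis conditions. There is no conflict with Thm. 3.1, because $\Sigma$ itself depends on $\theta$.

**Proposition 3.4 (Variance under sample whitening).** *Under Assumptions 3.1 and 3.3(i), replace $\Sigma$ by $\hat\Sigma$ throughout Definition 3.3. The resulting estimator is asymptotically normal with variance*

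$$
c\,V_{\rm OML}+\theta^2(\kappa+2)/4\ \ge\ V_{\rm OML}.
$$

The proofs are in Appxs. A.3 and A.4. The second result can also be derived from Miettinen et al. (2015, Thm. 4).

## 4 Discussion, Limitations, and Future Work

Expansions (2) and (3) explain the two differences in (1). OML subtracts the covariate effect from the outcome and is left with $\varepsilon$, while ICA is left with $R$. This gives the factor $c$. OML also replaces $\eta^3$ by $\eta^3-3\eta$, which gives the term $-6\kappa-9$.

Our proof treats the quartic contrast, as does the original theorem. It says nothing about the `logcosh` contrast used in the experiments of Reizinger et al. When $d$ grows we use a warm start, and we leave open the behavior of a single uniformly random start in that regime.

## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR* 15, 2014.
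- A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, 2018.
- A. Hyvärinen and E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation* 9, 1997.
- L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. *ICML*, 2018.
- J. Miettinen, S. Taskinen, K. Nordhausen and H. Oja. Fourth moments and independent component analysis. *Statistical Science* 30, 2015.
- K. Nordhausen, P. Ilmonen, A. Mandal, H. Oja and E. Ollila. Deflation-based FastICA reloaded. *EUSIPCO*, 2011.
- E. Ollila. The deflation-based FastICA estimator: statistical analysis revisited. *IEEE Trans. Signal Processing* 58, 2010.
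- P. Reizinger, L. Mackey, W. Brendel and R. G. Krishnan. Estimating treatment effects with independent component analysis. arXiv:2507.16467, 2025; *UAI*, 2026.
- P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica* 56, 1988.
- H. Shen, M. Kleinsteuber and K. Hüper. Local convergence analysis of FastICA and related algorithms. *IEEE Trans. Neural Networks* 19, 2008.
- P. Tichavský, Z. Koldovský and E. Oja. Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis. *IEEE Trans. Signal Processing* 54, 2006.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- T. Wei. An overview of the asymptotic performance of the family of the FastICA algorithms. arXiv:1505.07008, 2015.

## A Proofs

All denominators below are nonzero with probability tending to one. The estimators may be defined arbitrarily otherwise.

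### A.1 Proof of Theorem 3.1

#### A.1.1 Assumptions

We first compare our hypotheses with the original ones. The source conditions of Auddy and Yuan imply Assumption 3.1, since $n\ge Cd^3\log^2d$ and $n\to\infty$ force $d^3/n\to0$.

The normal limit of Mackey et al. (2018) rests on their Assumption 1. For the present moment, its items 5 and 6 require each error to be $o_P(1)$ in $L^8$. They also require $\delta_q\delta_3$, $\delta_g\delta_3$ and every cubic monomial in the errors to be $o_P(n^{-1/2})$ in $L^2$. Assumption 3.2 follows, because

$$
\mathbb E|\delta\gamma|\le\|\delta\delta_g^2\|_{L^2}\|\delta_g\|_{L^2}+3\|\delta\delta_g\delta_2\|_{L^2}+\|\delta\delta_3\|_{L^2}.
$$

Finally, Assumption 3.3(ii) can always be met. Let $\hat a$ be the least squares slope of $T$ on $X$, and start from $v_0\propto\Sigma^{1/2}(-\hat a,1,0)$. Then $w_0\propto(a-\hat a,1,0)$ and $\hat a-a=P_n[\xi\xi^\top]^{-1}P_n[\xi\eta]$. Second moments give $\|P_n[\xi\xi^\top]-I\|_F=O_P(d/\sqrt n)$ and $|P_n[\xi\eta]|=O_P(\sqrt{d/n})$. Hence $|h_0|=O_P(\sqrt{d/n})=o_P(r)$.

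#### A.1.2 Expansion for higher-order OML

Since $T-\hat g=\eta+\delta_g$ and $Y-\hat q=\theta\eta+\varepsilon+\delta_q$,

$$
\hat\theta_{\rm OML}-\theta=\frac{P_n[(\varepsilon+\delta)\hat\psi]}{P_n[(\eta+\delta_g)\hat\psi]},
\qquad
\hat\psi=\psi+3\delta_g(\eta^2-1)+3(\delta_g^2-\delta_2)\eta+\gamma .
$$

Fix a fold and condition on its training data. The differences

$$
(\varepsilon+\delta)\hat\psi-\varepsilon\psi
\qquad\text{and}\qquad
(\eta+\delta_g)\hat\psi-\eta\psi
$$

are polynomials of degree at most four in the errors, with no constant term. Their coefficients are bounded in $L^2$ and independent of $X$. By Hölder's inequality, both differences have $L^2$ norm $o_P(1)$.

The variables $\varepsilon$, $\psi$, $\eta^2-1$ and $\eta$ are centered, so by independence the first difference has mean $\mathbb E[\delta\gamma]=o_P(n^{-1/2})$. Apply Chebyshev's inequality in each fold. The numerator is $P_n[\varepsilon\psi]+o_P(n^{-1/2})$, and the denominator is $\mathbb E[\eta\psi]+o_P(1)=\kappa+o_P(1)$. This proves (2).

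#### A.1.3 Expansion for FastICA

Lemma 3.2 gives $|\hat h|^2=O_P(d/n)=o_P(n^{-1/2})$. The $Y$ row of $B$ is $\theta e+\rho$, so

$$
\hat\theta_{\rm ICA}=\frac{\theta+\rho^\top\hat h}{\sqrt{1+|\hat h|^2}}
=\theta+\frac{P_n[\bar R\,\bar\eta^3]}{\hat\kappa}+o_P(\sqrt{c/n}).
$$

Because $R$ is centered and independent of $\eta$, for $k\le3$ we have

$$
P_n[\bar R\eta^k]=P_n[R(\eta^k-\mathbb E\eta^k)]+O_P(\sqrt c/n)=O_P(\sqrt{c/n}).
$$

Expand $\bar\eta^3=(\eta-P_n\eta)^3$. Every term except $\eta^3$ carries a factor $P_n\eta=O_P(n^{-1/2})$. Thus $P_n[\bar R\bar\eta^3]=P_n[R(\eta^3-\mu_3)]+O_P(\sqrt c/n)$, which proves (3).

#### A.1.4 Asymptotic variances

The summands in (2) and (3) are centered. By independence, their variances are

$$
\mathbb E\psi^2=\operatorname{Var}(\eta^3)-6\,\mathbb E\eta^4+9=\operatorname{Var}(\eta^3)-6\kappa-9
\qquad\text{and}\qquad
c\operatorname{Var}(\eta^3).
$$

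For a fixed model, the ordinary central limit theorem finishes the proof.

If the model varies with $n$, we check Lyapunov's condition. Cauchy–Schwarz against $\eta$ gives $\mathbb E\psi^2\ge\kappa^2\ge M^{-2}$ and $\operatorname{Var}(\eta^3)\ge(\mathbb E\eta^4)^2\ge1$. Also $\mathbb ER^4=3c^2+\sum_j\kappa_j\rho_j^4\le(3+M)c^2$. By independence, $\varepsilon\psi$ and $c^{-1/2}R(\eta^3-\mu_3)$ therefore have bounded absolute moments of order $8/3$ and variances bounded away from zero. Lyapunov's theorem applies. ∎

### A.2 Proof of Lemma 3.2

**Counting coefficients.** By independence of the sources, the population update is

$$
G_0(w)=\mathbb E[S(w^\top S)^3]-3|w|^2w=(\kappa_jw_j^3)_j .
$$

The difference $\Delta=G-G_0$ has coordinates $\Delta(w)_i=\sum_{j,k,l}D_{ijkl}w_jw_kw_l$, where

$$
D_{ijkl}=P_n[\bar S_i\bar S_j\bar S_k\bar S_l]-\mathbb E[S_iS_jS_kS_l]
-3\cdot\mathbf 1_{i=j}\big(P_n[\bar S_k\bar S_l]-\mathbb E[S_kS_l]\big).
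$$

Each coefficient has $L^2$ norm $O(n^{-1/2})$, with a constant depending only on $M$. Without the bars, this is the variance bound for an i.i.d. average. Inserting one bar changes a summand by some $P_nS_j$ times at most three factors bounded in $L^8$. Hölder's inequality bounds this change, since $\|P_nS_j\|_{L^8}=O(n^{-1/2})$: in the expanded eighth power, only $O(n^4)$ terms have nonzero mean.

Split $\Delta(e+h)=\sum_{m=0}^3\Delta_m(h)$ by degree in $h$. In $\Delta_m$, all but $m$ of the indices $j,k,l$ are pinned to $\eta$, so at most $3d^{m+1}$ coefficients occur. By Markov's inequality, their sum of squares is $O_P(d^{m+1}/n)$. Cauchy–Schwarz then gives, for all $h$ at once,

$$
|\Delta_m(h)|\le K_n\sqrt{d^{m+1}/n}\;|h|^m,\qquad K_n=O_P(1).
$$

The case $m=0$ reads $|G(e)-\kappa e|=O_P(\sqrt{d/n})$, which proves the claims about $\hat\kappa$ and $h^*$.

For $h\perp e$, put

$$
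z=G(e+h)-G(e)=(\kappa_jh_j^3)_j+\Delta_1(h)+\Delta_2(h)+\Delta_3(h).
$$

Using $\sqrt d\,|h|\le1+d|h|^2$ for the quadratic term, we obtain the main inequality:

$$
|z|\le\Big(M|h|^2+\frac{2K_nd}{\sqrt n}\big(1+d|h|^2\big)\Big)|h| .
\tag{4}
$$

**Iterating from a warm start.** On the ball $|h|\le r$, the bracket in (4) is at most

$$
\frac1{4M}+4K_n\sqrt{d^3/n}=\frac1{4M}+o_P(1).
$$

So with probability tending to one, $|z|\le|h|/(3M)\le1/(12M)$ throughout the ball. We also have $|\hat\kappa|\ge1/M-o_P(1)$ and $|h^*|=o_P(r)$. Hence, with probability tending to one, $|h^*|\le r/2$ and, throughout the ball,

$$
|\Phi(h)-h^*|=\frac{|z_\perp-z_\eta h^*|}{|\hat\kappa+z_\eta|}\le\frac{3M}{2}|z|\le\frac{|h|}{2}.
\tag{5}
$$

On this event $\Phi$ maps the ball into itself, and its iterates satisfy $|h_t|\le2|h^*|+2^{-t}$. Once $t\ge\frac12\log_2n$, this bound is $O_P(\sqrt{d/n})$. Apply (4) and the first inequality of (5) to the next-to-last iterate:

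$$
|\hat h-h^*|=O_P\Big(\frac d{\sqrt n}\cdot\sqrt{\frac dn}\Big)=o_P(n^{-1/2}).
$$

This settles case (ii), using only $\frac12\log_2n+1$ steps inside the ball.

**Reaching the ball from a random start.** In case (i), condition on $w_0\propto e+h_0$. The cone condition says that $\lambda=\max_j|\kappa_j/\kappa|\,h_{0,j}^2<1$. The population step is $h_j\mapsto(\kappa_j/\kappa)h_j^3$, so by induction each step multiplies $|h_j|$ by at most $\lambda$. The population iterate thus satisfies $|h|<r$ after some number $t_0$ of steps that does not depend on $n$.

The $t_0$-th iterate is a continuous function of the coefficients of the update near $G_0$, since at $G_0$ every denominator equals $\kappa$. The coefficients of $G$ converge in probability to those of $G_0$. So the sample iterate also lies in the ball at time $t_0$, with probability tending to one. For large $n$, at least $\frac12\log_2n+1$ steps remain and the warm-start argument applies. Dominated convergence removes the conditioning on $w_0$. ∎

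**Remark A.1 (The extraction order matters).** Take a fixed model with $a=b=0$, $\theta=0$ and $\kappa_\varepsilon\ne0$. Suppose $\varepsilon$ is extracted first, with output $\hat u=e_\varepsilon+O_P(n^{-1/2})$ in source coordinates. A later consistent estimate $\hat w$ of $e$ is orthogonal to $\hat u$, so its effect estimate is $\hat w_\varepsilon=-\hat u_\eta+o_P(n^{-1/2})$. The proof above, with $\eta$ and $\varepsilon$ exchanged, gives the variance $\operatorname{Var}(\varepsilon^3)/\kappa_\varepsilon^2$ in place of $\operatorname{Var}(\eta^3)/\kappa^2$. This dependence on order is well known (Nordhausen et al., 2011; Wei, 2015).

### A.3 Proof of Proposition 3.3

Here $c=1$, $\kappa=-2$ and $\operatorname{Var}(\eta^3)=1$, so $V_{\rm ICA}=1/4$. The observations follow the regression $Y=\theta T+\varepsilon$ with $T=\pm1$. This family is differentiable in quadratic mean, and its Fisher information is that of the unit-variance logistic location family, $I=\pi^2/9$. To allow randomization, attach an independent uniform variable to each observation, which leaves $I$ unchanged.

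We use the almost-everywhere convolution theorem (van der Vaart, 1998, Thm. 8.9). It states that if $\sqrt n(\hat\theta-\theta)$ has a limit law under every $\theta$ in such a family, then for almost every $\theta$ that law is $\mathcal N(0,1/I)$ convolved with a probability measure. Its variance is then at least $9/\pi^2>1/4$. ∎

### A.4 Proof of Proposition 3.4

Write $\hat C=P_n[\bar S\bar S^\top]=I+\Gamma$, so that $\Gamma=O_P(n^{-1/2})$. The sample-whitened data are $\hat AS^\circ$, where

$$
S^\circ=\hat C^{-1/2}\bar S=\big(I-\tfrac12\Gamma+O_P(1/n)\big)\bar S
$$

and $\hat A=\hat\Sigma^{-1/2}B\hat C^{1/2}$ is orthogonal and converges in probability to $A$.

Use the coordinates $w=\hat A^\top v$. The update is then $G$ with $S^\circ$ in place of $\bar S$. Its coefficients are still within $O_P(n^{-1/2})$ of those of $G_0$, and the start converges to a point of the open cone. In fixed dimension the proof of Lemma 3.2 needs nothing more.

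For a source $k$ other than $\eta$, expanding to first order in $\Gamma$ gives

$$
\begin{aligned}
P_n[S_k^\circ(S_\eta^\circ)^3]
&=P_n[S_k(\eta^3-\mu_3)]-\tfrac12(\kappa+3)\Gamma_{k\eta}-\tfrac32\Gamma_{k\eta}+o_P(n^{-1/2})\\
&=P_n[S_k\psi]-\tfrac12\kappa\,\Gamma_{k\eta}+o_P(n^{-1/2}).
\end{aligned}
$$

Thus $\hat h_k=\kappa^{-1}P_n[S_k\psi]-\frac12\Gamma_{k\eta}+o_P(n^{-1/2})$. The estimated column is

$$
\hat\Sigma^{1/2}\hat v=B\hat C^{1/2}\hat w=B\big(e+\hat h+\tfrac12\Gamma e\big)+o_P(n^{-1/2}).
$$

The terms $\Gamma_{k\eta}$ cancel, and the $Y$ entry is

$$
\theta+\kappa^{-1}P_n[R\psi]+\tfrac12\theta\,P_n[\eta^2-1]+o_P(n^{-1/2}).
$$

The two summands are uncorrelated because $R$ is centered and independent of $\eta$. Since $\operatorname{Var}(\eta^2)=\kappa+2$, the central limit theorem gives the stated variance. It is at least $V_{\rm OML}$ because $c\ge1$. ∎
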